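\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CI}{\mathcal{C}_I}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Worst-Case to Gradient-Variation Regret:\\ A Black-Box Time-Change Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

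\begin{document}
\maketitle

\begin{abstract}
Gradient-variation regret bounds have been obtained one setting at a time, and they typically read like the worst-case bound with the horizon $T$ replaced by the variation $V_T$. We prove that this substitution is a general law. One wrapper turns any deterministic online algorithm with anytime regret $R(T)$ into an algorithm with regret $R(O(V_T))+O(1)$ on smooth losses, and it updates the wrapped algorithm only $O(V_T)$ times. The result holds for every class of convex losses that is closed under adding linear functions. For algorithms that use one gradient per round, it also holds for exp-concave losses. The wrapper knows neither $R$ nor the class, so a universal algorithm stays universal, and interval and dynamic regret bounds transfer as well. As a consequence, for every class closed under adding linear functions, the minimax regret under a variation budget $V$ is governed by the minimax regret over $\Theta(V)$ rounds. We also show that a hypothesis on the class is necessary: the law fails when the square in the definition of exp-concavity is replaced by any higher power. The proof compresses the game into blocks and uses the profit made on predictable blocks to delete all but $O(V_T)$ of them.
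\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks a point $x_t$ of a compact convex set $\X\subseteq\R^d$ in each round $t\in[T]$ and is then charged $f_t(x_t)$ for a convex loss $f_t$. Its performance is measured by the \emph{regret}
\begin{equation}
\Reg_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\X}\sum_{t=1}^T f_t(u).
\end{equation}
\citet{yan23} distinguish two levels at which a learner may adapt: to the kind of losses it faces, and to how fast they change. We recall what is known at each level, and then show that the second kind of adaptivity can be added to any solution of the first.

\subsection{High Level: The Class of Losses Sets the Rate}
The optimal worst-case regret is of order $\sqrt T$ for convex losses \citep{zinkevich03}, $\log T$ for strongly convex losses and $d\log T$ for exp-concave losses \citep{hazan07}. Other notions of curvature give the rates in between \citep{sridharan10}. \emph{Universal} algorithms attain the three classical rates without being told the class \citep{erven16,wang19,zhang22,yang26}. There are corresponding theories for regret on every interval \citep{zhang21} and against moving comparators \citep{baby22}.

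\subsection{Low Level: The Environment Sets the Clock}
For smooth losses, \citet{chiang12} bounded the regret in terms of the \emph{gradient variation}
\[
V_T=\sum_{t=2}^T\sup_{x\in\X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .
\]
Bounds of this kind underlie fast convergence in games \citep{rakhlin13,syrgkanis15} and the interpolation between stochastic and adversarial optimization \citep{sachs22,chen24}.

\citet{yan23} joined the two levels with a three-layer ensemble whose regret is $O(\log V_T)$, $O(d\log V_T)$ and $O(\sqrt{V_T\log V_T})$ on the three classes. The last rate was improved to $O(\sqrt{V_T})$ by \citet{yan24} and \citet{zhao25}, and \citet{yu26} obtained it together with the stability needed in games. Separate constructions handle dynamic regret \citep{zhao24}, interval regret \citep{xie26} and unbounded domains \citep{zhao26}.

Each of these works designs and analyzes an algorithm for its own setting, and each arrives at essentially the worst-case rate with $V_T$ in place of $T$. The existing reductions explain only part of this pattern. They concern general convex losses, and they start from an algorithm that already has a data-dependent bound \citep{cutkosky19,zhao26,yu26}. This leaves a basic question:
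\begin{center}
\emph{Does a worst-case regret bound $R(T)$, by itself, imply a gradient-variation bound $R(V_T)$?}
\end{center}

\subsection{Our Contributions and Techniques}
The answer is yes, in considerable generality. Call a class of losses \emph{tilt-closed} if it is closed under adding linear functions. Every class defined by conditions on Hessians or Bregman divergences is tilt-closed. Let $G$, $D$ and $L$ bound the gradients, the diameter and the smoothness, and let $H=\max\{8G,400LD\}$. Suppose that an algorithm $\A$ has regret $R(n)$ after $n$ rounds on the members of a tilt-closed class with gradients bounded by $2H$. Our wrapper, run around $\A$, satisfies
\begin{equation}\label{eq:intro}
\Reg_T\le R\big(70V_T/H^2\big)+140HD,
\end{equation}
and it updates $\A$ at most $70V_T/H^2$ times, however large $T$ is (Theorem~\ref{thm:transfer}). The algorithm $\A$ need not be optimistic, stable or adaptive in any sense. Table~\ref{tab:main} compares this with earlier routes. We also prove the following.

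\begin{itemize}
\item The transfer holds for exp-concave losses, which are not tilt-closed, when $\A$ uses one gradient per round (Theorem~\ref{thm:exp}). It is false for natural classes just beyond exp-concavity (Proposition~\ref{prop:fail}).
\item For every tilt-closed class, the minimax regret under a variation budget $V$ lies between two ordinary minimax regrets at horizons of order $V$ (Corollary~\ref{cor:minimax}).
\item The underlying inequality holds on all intervals and for all comparator sequences at once (Theorem~\ref{thm:compress}). Universal, interval and dynamic guarantees therefore transfer. In particular, the optimal universal gradient-variation rates follow from a worst-case theorem, with no residual dependence on $T$ (Corollary~\ref{cor:universal}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Routes to gradient-variation and optimistic regret bounds. The last column counts the rounds in which the underlying learners are updated.}\label{tab:main}
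\smallskip
\begin{tabular}{@{}p{4.5cm}p{4.2cm}p{4.3cm}c@{}}
\toprule
Works & Starting point & Losses & Updates\\
\midrule
\citet{yan23,yan24}; \citet{yu26} & a purpose-built ensemble & convex, strongly convex, exp-concave & $T$\\
\citet{cutkosky19} & a bound in $\sum_t\|g_t\|^2$ & convex & $T$\\
Reductions of \citet{zhao26}; \citet{yu26} & an optimistic bound & convex & $T$\\
\midrule
This paper & any worst-case bound & any tilt-closed class, exp-concave & $O(V_T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Technical Contributions.}
We cut time into blocks and present a block to $\A$ as a single round. Accumulating gradients up to a threshold is a known device for movement costs \citep{zzhang22,jacobsen26}, and data-dependent time markers appear in \citet{zhang19}. On its own, accumulation can produce $\Omega(T)$ blocks even when $V_T=0$. Our first contribution is a way to \emph{delete} blocks. Inside a block we run optimistic gradient descent from the decision of $\A$, which makes a profit whenever the block has little variation. The profit is reinvested in the step size, in the spirit of coin betting \citep{orabona16} and of \citet{sani14}. Once the step size reaches a constant, a block pays for all of its own regret and $\A$ never sees it. Our second contribution is a matrix form of this mechanism, which restores the exp-concavity that is lost when gradients are added up.

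\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:approach} presents the wrapper and the transfer theorem, and Section~\ref{sec:exp} treats exp-concave losses. Applications are in Appendix~\ref{app:applications}, and the remaining appendices contain the proofs. We have not optimized numerical constants.

\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, $\|v\|_U^2=v^\top Uv$, and $\Pi_\X$ is the projection onto $\X$. After a translation, $0\in\X$. Losses are convex and differentiable, and $g_t=\nabla f_t(x_t)$. For an interval $I=[r,r']\subseteq[T]$ and comparators $u_t\in\X$, we write
\[
V_I=\sum_{t=r+1}^{r'}\sup_{x\in\X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\quad
\bar V_I=\sum_{t=r+1}^{r'}\|g_t-g_{t-1}\|^2,\quad
P_I=\sum_{t=r+1}^{r'}\|u_t-u_{t-1}\|.
\]
The subscript $T$ stands for $I=[T]$.

\begin{assumption}[Boundedness]\label{as:bounded}
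The diameter of $\X$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\X$ for every $t$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_t$ is $L$-Lipschitz on $\X$.
\end{assumption}

Let $\varphi_\alpha(r)=r-\frac\alpha2r^2$. Following \citet{yan23}, we call $f$ \emph{$\alpha$-exp-concave} if $f(x)-f(u)\le\varphi_\alpha(\ip{\nabla f(x)}{x-u})$ for all $x,u\in\X$. Concavity of $e^{-\beta f}$ implies this with $\alpha=\frac12\min\{\beta,1/(4GD)\}$ \citep{hazan07}.

A \emph{base algorithm} $\A$ is any deterministic rule that outputs $y_i\in\X$ after receiving losses $F_1,\dots,F_{i-1}$. It is \emph{one-gradient} if it uses $F_i$ only through $\nabla F_i(y_i)$. Let $R:[0,\infty)\to[0,\infty)$ be nondecreasing. We say that $\A$ \emph{has regret $R$ on a class $\F$ at scale $K$} if, for every $n$, its regret is at most $R(n)$ on all sequences $F_1,\dots,F_n\in\F$ whose gradients are bounded by $K$.

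\paragraph{Normalized Units.}
The wrapper is given $D$ and one parameter $H\ge8G$. We describe it after dividing decisions by $D$ and losses by $HD$, so that
\[
\operatorname{diam}\X\le1,\qquad \|x\|\le 1\text{ on }\X,\qquad\|g_t\|\le1/8 .
\]
This replaces $L$, $V_I$, $P_I$ and $\alpha$ by $LD/H$, $V_I/H^2$, $P_I/D$ and $\alpha HD$. The algorithm and the lemmas are stated in these units. All other results are stated in the original units.

\paragraph{A Brief Review of \citet{yan23}.}
Optimistic algorithms give bounds in terms of $\bar V_I$, and Assumption~\ref{as:smooth} yields
\begin{equation}\label{eq:split}
\|g_t-g_{t-1}\|^2\le2\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|^2+2L^2\|x_t-x_{t-1}\|^2 .
\end{equation}
To use \eqref{eq:split} in a universal algorithm, \citet{yan23} make every layer of an ensemble optimistic, choose an optimism compatible with all three classes, and cancel the movement term layer by layer. Each step depends on the internal analysis of the learners. None of them is available for a black box, which may jump across $\X$ at every update.

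\section{Our Approach}\label{sec:approach}
Section~\ref{sec:blocks} describes the play within a block, and Section~\ref{sec:delete} decides which blocks are shown to $\A$. The full algorithm is in Section~\ref{sec:overall} and its guarantees are in Section~\ref{sec:guarantees}.

\subsection{Blocks and Their Gain}\label{sec:blocks}
Three objects stay fixed during a block: the current decision $y$ of $\A$, a step size $\eta\in(0,24]$, and a matrix $0\preceq U\preceq2I_d$. In the \emph{basic version} of the wrapper, $U=0$. The \emph{matrix version} is needed only for exp-concave losses and is specified in Section~\ref{sec:exp}. Everything in this section holds for both.

A block that starts in round $s$ sets its buffer $b_s=0$ and its hint $m_s=0$. In round $t$ it plays
\begin{equation}\label{eq:play}
x_t=\Pi_\X[w_t],\qquad w_t=y-\eta(b_t+2m_t)-Ub_t .
\end{equation}
In particular $x_s=y$. Let $\nu_t=(w_t-x_t)/\|w_t-x_t\|$, with $\nu_t=0$ if $w_t\in\X$. After observing $g_t$, the block sets
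\begin{equation}\label{eq:update}
h_t=g_t+\max\{0,-\ip{g_t}{\nu_t}\}\,\nu_t,\qquad b_{t+1}=b_t+h_t,\qquad m_{t+1}=g_t .
\end{equation}
The variables $b$ and $m$ are local to the block. The surrogate gradient $h_t$ comes from the constraint reduction of \citet{cutkosky18}, in the form given by \citet{cutkosky20}. Shifting a decision by a learned multiple of the hint is an idea of \citet{cutkosky19}.

Write $\delta_t=g_t-m_t$ for the error of the hint, and call $\gamma_t=\ip{h_t}{y-w_t}$ the \emph{gain} of round $t$.

\begin{lemma}[Key Lemma]\label{lem:key}
In every round, $\|h_t\|\le\|g_t\|$, and for every $u\in\X$,
\[
\ip{g_t}{x_t-u}\le\ip{h_t}{w_t-u}=\ip{h_t}{y-u}-\gamma_t .
\]
Moreover,
\[
\gamma_t\ge\frac\eta2\Big(\|b_{t+1}\|^2-\|b_t\|^2+\|h_t\|^2-2\|\delta_t\|^2\Big)+\frac12\Big(\|b_{t+1}\|_U^2-\|b_t\|_U^2-\|h_t\|_U^2\Big).
\]
\end{lemma}

Summed from $s$ to $t$, the term with $\eta$ equals $\eta(E_t/2-N_t)$, where
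\[
E_t=\|b_{t+1}\|^2+\sum_{j=s}^t\|h_j\|^2,\qquad N_t=\sum_{j=s}^t\|\delta_j\|^2 .
\]
The block is \emph{completed} in the first round $e$ in which $N_e>1/4$ or $E_e\ge1$. It is \emph{noisy} if $N_e>1/4$ and \emph{quiet} otherwise. A noisy block certifies a constant amount of variation. A quiet block earns a constant multiple of $\eta$. Since the hint is reset in each block, a jump of $\A$ contributes nothing to $N_e$, and the reset itself contributes at most $1/64$. For this reason we need no stability from $\A$.

\subsection{Deleting the Predictable Blocks}\label{sec:delete}
The step size is $\eta=24\cdot2^{-k/6}$ for an integer level $k\ge0$, initially $0$. A quiet block at level $0$ gains more than the largest possible value of $\ip{b_{e+1}}{y-u}$. We \emph{discard} such a block and leave the state unchanged.

Every other completed block triggers a \emph{call} to $\A$. Let $s_i$, $y_i$ and $B_i=b_{e+1}$ be the first round, the decision of $\A$ and the final buffer in the block of the $i$-th call. We send $\A$ the loss
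\begin{equation}\label{eq:F}
F_i(x)=f_{s_i}(x)+\ip{B_i-g_{s_i}}{x},\qquad\text{for which}\quad\nabla F_i(y_i)=B_i .
\end{equation}
This loss has the curvature of one true loss and the gradient of the whole block. A one-gradient algorithm needs only $B_i$. The level then becomes
\begin{equation}\label{eq:level}
k\leftarrow\begin{cases}k-1&\text{after a quiet block,}\\ \min\{k+6,\,K_i\}&\text{after a noisy block,}\end{cases}
\qquad K_i=\lceil12\log_2(i+1)\rceil .
\end{equation}
The cap $K_i$ matters only for intervals that do not start in round $1$.

Let $n$ be the number of calls in $[T]$. For an interval $I$, let $\CI$ be the set of calls whose blocks lie inside $I$; these calls are consecutive. Put $n_0=0$ if $I$ starts in round $1$ and $n_0=n$ otherwise, and note that $K_0=0$. For a completed block $[s,e]$, define
\[
M=\sum_{t=s+1}^e\|x_t-x_{t-1}\|^2,\qquad q=\sum_{t=s}^e\|h_t\|_U^2,\qquad\tau=\frac\eta8+\frac q4 .
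\]
Let $M_I$ and $\tau_I$ be the sums of $M$ and $\tau$ over the completed blocks inside $I$.

Each noisy block is responsible for at most six quiet calls, which gives the following count.

\begin{lemma}\label{lem:count}
Under Assumption~\ref{as:bounded}, $|\CI|\le K_{n_0}+30\bar V_I$. If Assumption~\ref{as:smooth} also holds, then $|\CI|\le K_{n_0}+60(V_I+L^2M_I)$. If in addition $L\le1/400$, then $|\CI|\le K_{n_0}+70V_I$.
\end{lemma}

Noisy blocks may have negative gain. The step size acts as a reserve that covers these losses.

\begin{lemma}\label{lem:potential}
There are numbers $\Phi_i\in[0,56]$ and $\omega_i\ge0$ such that every completed block $[s,e]$ satisfies
\[
\sum_{t=s}^e\gamma_t\ge\tau+\begin{cases}9/8&\text{if it is discarded,}\\ \Phi_i-\Phi_{i-1}+25\omega_i-49(i+1)^{-2}&\text{if it triggers the $i$-th call.}\end{cases}
\]
In the basic version, $\Phi_i$ is the step size after $i$ calls and $\omega_i=0$.
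\end{lemma}

\subsection{Overall Algorithm: A Time Change for Any Learner}\label{sec:overall}
Algorithm~\ref{alg:main} collects these steps. Outside the calls, a round of the basic version costs one gradient, one Euclidean projection and $O(d)$ arithmetic operations. The matrix version takes $O(d^2)$ operations per round and one eigendecomposition per call.

\begin{algorithm}[t]
\caption{Time-change wrapper (normalized units)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE base algorithm $\A$
\STATE $i\leftarrow0$, $k\leftarrow0$, $y\leftarrow$ first decision of $\A$
\FOR{each block, starting in round $s$}
\STATE $\eta\leftarrow24\cdot2^{-k/6}$, $b_s\leftarrow0$, $m_s\leftarrow0$; take $U=0$ (basic version) or $U$ from \eqref{eq:U} (matrix version)
\STATE for $t=s,s+1,\dots$, play \eqref{eq:play} and update by \eqref{eq:update}, until $N_t>1/4$ or $E_t\ge1$
\IF{the block is noisy or $k>0$}
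\STATE $i\leftarrow i+1$; send $F_i$ from \eqref{eq:F} to $\A$; update $k$ by \eqref{eq:level}
\STATE in the matrix version, compute $\Theta_i$ by \eqref{eq:Theta}
\STATE $y\leftarrow$ next decision of $\A$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantees}\label{sec:guarantees}
The first theorem compares the true game with the short game that $\A$ sees. It assumes nothing about the quality of $\A$. The proofs for this section are in Appendix~\ref{app:approach}.

\begin{theorem}[Compression]\label{thm:compress}
Let Assumption~\ref{as:bounded} hold and let $H\ge8G$. Each $F_i$ is one of the losses $f_t$ plus a linear function, and its gradients are bounded by $2H$. For every base algorithm, every interval $I$ and all comparators $u_t\in\X$,
\[
\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\sum_{i\in\CI}\big(F_i(y_i)-F_i(u_{s_i})\big)+140HD+3HP_I-\frac{HM_I}{4000D}.
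\]
\end{theorem}

Together with Lemma~\ref{lem:count}, this gives our main result.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $\F$ be tilt-closed, let $\A$ have regret $R$ on $\F$ at scale $2H$, and let $f_1,\dots,f_T\in\F$ satisfy Assumptions~\ref{as:bounded} and~\ref{as:smooth}.
\begin{enumerate}
\item[(i)] If $H\ge\max\{8G,400LD\}$, then Algorithm~\ref{alg:main} makes at most $70V_T/H^2$ calls and
\[
\Reg_T\le R\big(70V_T/H^2\big)+140HD .
\]
\item[(ii)] If only $H\ge8G$, and $R(z)\le cHD\sqrt{1+z}$ for all $z$, then
\[
\Reg_T\le R\big(120V_T/H^2\big)+(140+c)HD+120000\,c^2L^2D^3/H .
\]
\end{enumerate}
\end{theorem}

Part (ii) needs no knowledge of $L$. Neither $\F$ nor $R$ enters the algorithm, so all such guarantees of $\A$ are transferred in the same run. Smoothness is used only to count the calls. Without it we still have $n\le\min\{T,30\bar V_T/H^2\}$, and the worst-case bound of $\A$ is retained.

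The theorem also identifies the minimax rate for classes for which no explicit algorithm is known. Consider deterministic learners that observe the whole loss, and losses in $\F$ with gradients bounded by $K$. Let $\Val(n;K)$ be the minimax regret over $n$ rounds. Let $\Val^{\mathrm{var}}(V;K)$ be the minimax regret over all sequences, of any length, with $V_T\le V$.

\begin{corollary}\label{cor:minimax}
For every tilt-closed class of $L$-smooth convex functions and $H=\max\{8G,400LD\}$,
\[
\Val\big(1+\lfloor V/(4G^2)\rfloor;\,G\big)\le\Val^{\mathrm{var}}(V;G)\le\Val\big(\lfloor70V/H^2\rfloor;\,2H\big)+140HD .
\]
\end{corollary}

\section{Exp-concave Losses and Universality}\label{sec:exp}
Exp-concavity ties the curvature to the gradient, so it is not preserved by \eqref{eq:F}. On a block, the true losses supply curvature of order $\sum_t\ip{h_t}{y-u}^2$, while $\A$ needs $\ip{B_i}{y-u}^2$. The latter can be larger by a factor as big as the length of the block. This happens when the gradients drift in the direction $y-u$. A scalar step size cannot profit from such a drift if there is noise in another direction, so we keep a separate reserve for every direction.

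We use matrix exponential weights \citep{tsuda05}, with a floor on the eigenvalues in the manner of \citet{herbster98}. Let $\ell_i=\ln\big((d+1)(i+1)^2\big)$ and $\Theta_0=-\ell_0I_{d+1}$. In a block that is preceded by exactly $i-1$ calls, set
\begin{equation}\label{eq:U}
J=\begin{pmatrix}I_d\\ y^\top\end{pmatrix}\in\R^{(d+1)\times d},\qquad U=J^\top e^{\Theta_{i-1}}J .
\end{equation}
If this block $[s,e]$ triggers the $i$-th call, let $Z_i=JB_iB_i^\top J^\top$ and $Q_i=\sum_{t=s}^eJh_th_t^\top J^\top$, and update
\begin{equation}\label{eq:Theta}
\Theta_i'=\Theta_{i-1}+\frac{Z_i-4Q_i}{100},\qquad
\omega_i=\max\{0,\ln\tr e^{\Theta_i'}\},\qquad
\Theta_i=\big(\Theta_i'-\omega_iI_{d+1}\big)\vee(-\ell_i).
\end{equation}
Here $\vee(-\ell_i)$ raises every eigenvalue below $-\ell_i$ to $-\ell_i$.

\begin{lemma}\label{lem:matrix}
We have $-\ell_iI_{d+1}\preceq\Theta_i\preceq0$, $\tr e^{\Theta_i}\le5/4$ and $0\preceq U\preceq2I_d$. Moreover:
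\begin{enumerate}
\item[(i)] In the block of the $i$-th call,
\[
\tfrac12\big(\|B_i\|_U^2-q\big)\ge\tfrac q4+25\big(\tr e^{\Theta_i}-\tr e^{\Theta_{i-1}}+\omega_i-(i+1)^{-2}\big).
\]
\item[(ii)] For every interval $I$ and all comparators, with $t$ ranging over the block of call $i$,
\[
\sum_{i\in\CI}\ip{B_i}{y_i-u_{s_i}}^2\le4\sum_{i\in\CI}\sum_t\ip{h_t}{y_i-u_{s_i}}^2+200\sum_{i\in\CI}\omega_i+200\ell_{n_0}+300\ell_nP_I .
\]
\end{enumerate}
\end{lemma}

By part (ii), the missing curvature is essentially bounded by $\sum_i\omega_i$. By part (i), the wrapper has already gained this amount. The comparison fails for individual blocks and holds after summation, as does the comparison behind the universal optimism of \citet{yan23}. The proofs for this section are in Appendix~\ref{app:exp}.

\begin{theorem}[Exp-concave transfer]\label{thm:exp}
Run the matrix version under Assumption~\ref{as:bounded} with $H\ge8G$. For every $\alpha\in[0,1/(1000HD)]$, every interval $I$ and all comparators,
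\begin{align}
\sum_{t\in I}\varphi_\alpha\big(\ip{g_t}{x_t-u_t}\big)\le{}&\sum_{i\in\CI}\varphi_{\alpha/8}\big(\ip{B_i}{y_i-u_{s_i}}\big)+140HD+3HP_I-\frac{HM_I}{4000D}\notag\\
&+20\alpha H^2D\,(D\ell_{n_0}+P_I\ell_n).\label{eq:second}
\end{align}
Suppose further that the losses are $\alpha$-exp-concave and satisfy Assumption~\ref{as:smooth}, and that $\A$ is one-gradient and has regret $R$ at scale $2H$ on $(\alpha/16)$-exp-concave losses. Then both conclusions of Theorem~\ref{thm:transfer} hold with an additional term $HD\ln(d+1)$.
\end{theorem}

The guarantee of $\A$ may refer to either definition of exp-concavity. A larger $\alpha$ can always be lowered to $1/(1000HD)$. The algorithm does not depend on $\alpha$, so Theorems~\ref{thm:transfer} and~\ref{thm:exp} apply to the same run.

We apply them to a worst-case universal algorithm. \citet[Theorem~2]{yang26} give a deterministic one-gradient algorithm whose inputs are $\X$, $D$ and a gradient bound $K$. For all $n\ge2$ and an absolute constant $C$, its regret is at most $2KD\sqrt{1+n}$ for convex losses, $C(KD+K^2/\lambda)\log n$ for $\lambda$-strongly convex losses, and $Cd(KD+1/\beta)\log n$ when every $e^{-\beta F_i}$ is concave.

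\begin{corollary}\label{cor:universal}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, the matrix version with $H=8G$ around this algorithm uses one gradient per round and satisfies, up to an absolute constant factor,
\[
\Reg_T\lesssim GD+\frac{L^2D^3}{G}+
\begin{cases}
(GD+G^2/\lambda)\log(2+V_T/G^2)&\text{for $\lambda$-strongly convex losses,}\\
d\,(GD+1/\alpha)\log(2+V_T/G^2)&\text{for $\alpha$-exp-concave losses,}\\
D\sqrt{V_T}&\text{for convex losses.}
\end{cases}
\]
It needs no knowledge of $T$, $L$, $\lambda$ or $\alpha$.
\end{corollary}

The bounds of \citet{zhao25} and \citet{yu26} treat $\log\log T$ as a constant, and their algorithms update about $\log T$ learners in every round. Corollary~\ref{cor:universal} does not involve $T$. With $H=\max\{8G,400LD\}$, the same rates in $V_T$ are reached with $O(V_T)$ updates in total.

It is natural to ask whether the transfer holds for every class. It does not, and the exponent $2$ in exp-concavity cannot be raised. For $p>2$ and $\beta\in(0,1]$, let $\mathcal E_{p,\beta}$ consist of the convex functions on $[-1,1]$ with
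\[
f(x)-f(u)\le f'(x)(x-u)-\beta\,|f'(x)(x-u)|^p\qquad\text{for all }x,u .
\]

\begin{proposition}\label{prop:fail}
At every fixed scale, some one-gradient algorithm has regret $O\big(n^{\frac{p-2}{2p-2}}\log n\big)=o(\sqrt n)$ on $\mathcal E_{p,\beta}$. However, for every $V>0$, every algorithm has regret at least $\sqrt V/3$ on some sequence in $\mathcal E_{p,\beta}$ with $G=L=1$ and $V_T\le V$.
\end{proposition}

\section{Conclusion}
A smooth online problem with gradient variation $V_T$ can be compressed, online and at a constant additive cost, into a problem with $O(V_T)$ rounds and the same kind of curvature. For tilt-closed classes and for exp-concave losses, a gradient-variation bound therefore requires only a worst-case algorithm that tolerates gradients larger by a constant factor.

Our argument is Euclidean, uses a known gradient bound, and is stated for deterministic base algorithms. Whether a transfer without dimension-dependent losses exists for other norms is open. It would also be interesting to characterize the classes for which the transfer holds, given Theorem~\ref{thm:exp} and Proposition~\ref{prop:fail}.

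\appendix

\section{Applications}\label{app:applications}
Throughout this appendix $H=\max\{8G,400LD\}$. The proofs are in Appendix~\ref{app:appproofs}.

\subsection{Application I: Between Stochastic and Adversarial Losses}
In the model of \citet{sachs22}, $f_t$ is drawn from a distribution that may depend on the past. Let $\E_t$ denote expectation given the past, let $\bar f_t=\E_tf_t$, and put
\[
\sigma^2=\E\sum_{t=1}^T\sup_{x\in\X}\E_t\|\nabla f_t(x)-\nabla\bar f_t(x)\|^2,\qquad
\Sigma^2=\E\sum_{t=2}^T\sup_{x\in\X}\|\nabla\bar f_t(x)-\nabla\bar f_{t-1}(x)\|^2 .
\]

\begin{corollary}\label{cor:sea}
Let the sampled losses satisfy Assumption~\ref{as:bounded} and lie in a tilt-closed class on which $\A$ has concave regret $R$ at scale $2H$. If the means $\bar f_t$ are $L$-smooth, then
\[
\E[\Reg_T]\le R\big(420(\sigma^2+\Sigma^2)/H^2\big)+140HD .
\]
The same holds for exp-concave samples and $\A$ as in Theorem~\ref{thm:exp}, with an additional $HD\ln(d+1)$.
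\end{corollary}

This covers arbitrary tilt-closed classes. For strongly convex losses it does not recover the finer leading factor of \citet{chen24} and \citet{yan23}, which involves the largest variance of a single round.

\subsection{Application II: Zero-sum Games}
The wrapper has the stability property that \citet{syrgkanis15} call RVU, whatever algorithm it wraps.

\begin{corollary}\label{cor:games}
Under Assumption~\ref{as:bounded}, for every base algorithm and every $u\in\X$,
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le140HD+\frac{34D}{H}\bar V_T-\frac{H}{2000D}\sum_{t=2}^T\|x_t-x_{t-1}\|^2 .
\]
Consider a two-player convex-concave game in which both players satisfy Assumption~\ref{as:bounded} and the joint gradient is $L$-Lipschitz. If both use the wrapper, possibly around different algorithms, their regrets sum to at most $280HD$.
\end{corollary}

If the opponent deviates, a player still has the guarantees of Theorems~\ref{thm:transfer} and~\ref{thm:exp}.

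\subsection{Application III: Other Curvatures and Non-stationary Regret}
Here $O(\cdot)$ hides $G$, $D$, $L$ and the curvature parameters, and $\Lambda=\log(2+V_T)$. We use two published worst-case results, neither of which needs the horizon.

The one-gradient algorithm UMA of \citet{zhang21} has, on every interval of $m$ rounds among the first $n\ge2$, regret $O(\sqrt{m\log n}+\log^2n)$ for convex losses, $O(\log^2n)$ for strongly convex losses and $O(d\log^2n)$ for exp-concave losses. For strongly convex losses with known modulus in a fixed dimension, \citet{baby22} obtain regret $O\big((1+n^{1/3}P^{2/3})\operatorname{polylog}n\big)$ against all comparator sequences of path length $P$.

\begin{corollary}\label{cor:more}
Under Assumptions~\ref{as:bounded} and~\ref{as:smooth}, each of the following is attained with $O(V_T)$ calls.
\begin{enumerate}
\item[(a)] If $f_t(u)\ge f_t(x)+\ip{\nabla f_t(x)}{u-x}+\mu\|u-x\|^p$ for all $x,u\in\X$, with $p>2$ and $\mu>0$, then $\Reg_T=O\big(1+V_T^{(p-2)/(2p-2)}\big)$.
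\item[(b)] One algorithm has, on every interval $I$, regret $O(\sqrt{V_I\Lambda}+\Lambda^2)$ for convex losses, $O(\Lambda^2)$ for strongly convex losses and $O(d\Lambda^2)$ for exp-concave losses.
\item[(c)] For strongly convex losses in a fixed dimension, the regret against any comparator sequence is $O\big((1+V_T^{1/3}P_T^{2/3})\operatorname{poly}(\Lambda)+P_T\big)$.
\end{enumerate}
\end{corollary}

For comparison, the gradient-variation interval bound of \citet{xie26} is for convex losses, and its logarithmic factors depend on cumulative losses, which can grow with $T$ even when $V_T=0$.

\section{Proofs for Section~\ref{sec:approach}}\label{app:approach}
We use normalized units through Appendix~\ref{app:compress}. For the matrix version we rely on Lemma~\ref{lem:matrix}, whose proof uses only \eqref{eq:after} below. That bound does not depend on $U$.

\subsection{Proof of Lemma~\ref{lem:key}}
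\begin{proof}
The vector $h_t$ is either $g_t$ or the orthogonal projection of $g_t$ onto $\nu_t^\perp$. Hence
\[
\|h_t\|\le\|g_t\|,\qquad\ip{h_t}{g_t}=\|h_t\|^2,\qquad\ip{h_t}{\nu_t}\ge0 .
\]
Since $x_t$ is the projection of $w_t$, we have $\ip{\nu_t}{x_t-u}\ge0$ for $u\in\X$. Both $h_t-g_t$ and $w_t-x_t$ are nonnegative multiples of $\nu_t$. Therefore
\[
\ip{g_t}{x_t-u}\le\ip{h_t}{x_t-u}\le\ip{h_t}{w_t-u}.
\]
By \eqref{eq:play}, $\gamma_t=\eta\ip{h_t}{b_t}+2\eta\ip{h_t}{m_t}+\ip{h_t}{Ub_t}$. We have $2\ip{h_t}{b_t}=\|b_{t+1}\|^2-\|b_t\|^2-\|h_t\|^2$, and the same identity holds for the form defined by $U$. Finally,
\[
2\ip{h_t}{m_t}=2\|h_t\|^2-2\ip{h_t}{\delta_t}\ge\|h_t\|^2-\|\delta_t\|^2 .
\]
Adding the three terms gives the claim.
\end{proof}

\subsection{Bounds Within a Block}
Let $t$ be a round of a block that starts at $s$. The block did not end before $t$, so
\begin{equation}\label{eq:before}
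\|b_t\|\le1,\qquad\sum_{j=s}^{t-1}\|h_j\|^2\le1,\qquad\sum_{j=s}^{t-1}\|\delta_j\|^2\le\frac14 .
\end{equation}
Since $\|h_t\|\le1/8$ and $\|\delta_t\|\le1/4$, it follows that
\begin{equation}\label{eq:after}
\|b_{t+1}\|\le\frac98,\qquad\sum_{j=s}^t\|h_j\|^2\le\frac{65}{64},\qquad N_t\le\frac5{16}.
\end{equation}
As $U\preceq2I_d$, we get $q\le65/32$.

Within a block, $w_{t+1}-w_t=-\eta h_t-2\eta\delta_t-Uh_t$. Projections are nonexpansive, and $\|Uh\|^2\le2\|h\|_U^2\le4\|h\|^2$. Minkowski's inequality and \eqref{eq:before} thus give $\sqrt M\le2\eta+\min\{2,\sqrt{2q}\}$. With $\eta\le24$,
\begin{equation}\label{eq:move}
M\le2500\qquad\text{and}\qquad M\le8\eta^2+4q\le1536\,\tau .
\end{equation}
The first bound also holds for a block that is unfinished at time $T$.

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Let $k_i$ be the level after $i$ calls. By induction, $0\le k_i\le K_i$. Suppose that $\CI$ is nonempty with first element $a$, and let $z$ be the number of noisy blocks inside $I$. A quiet call lowers the level by one, a noisy call raises it by at most six, and a discarded block leaves it unchanged. So $\CI$ contains at most $k_{a-1}+6z$ quiet calls. Since $a-1\le n_0$,
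\[
|\CI|\le K_{n_0}+7z .
\]
In a noisy block $[s,e]$ we have $1/4<N_e=\|g_s\|^2+\bar V_{[s,e]}$, and so $\bar V_{[s,e]}>15/64$. As $7\cdot64/15\le30$, the first claim follows. By \eqref{eq:split}, the same block satisfies
\[
\tfrac{15}{64}<2V_{[s,e]}+2L^2M,
\]
which gives the second claim. If $L\le1/400$, then $2L^2M\le2/64$ by \eqref{eq:move}. Hence $V_{[s,e]}>13/128>1/10$ and $z\le10V_I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
\begin{proof}
By Lemma~\ref{lem:key}, the total gain of the block is at least $\Gamma+\Gamma'$, where
\[
\Gamma=\eta(E_e/2-N_e),\qquad\Gamma'=\tfrac12\big(\|b_{e+1}\|_U^2-q\big).
\]
A quiet block has $\Gamma\ge\eta/4$. A noisy block has $\Gamma\ge-5\eta/16$ by \eqref{eq:after}.

A discarded block is quiet and has $\eta=24$. Since $q\le5/2$,
\[
\Gamma+\Gamma'\ge6-\frac q2=\tau+3-\frac{3q}4\ge\tau+\frac98 .
\]

Now consider the block of the $i$-th call. Write $\eta_i=24\cdot2^{-k_i/6}$, so that the block uses $\eta=\eta_{i-1}$. If it is quiet, then $\eta_i-\eta=(2^{1/6}-1)\eta\le\eta/8$. If it is noisy, then $\eta_i=\max\{\eta/2,\,24\cdot2^{-K_i/6}\}\le\eta/2+24(i+1)^{-2}$. In both cases,
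\[
\Gamma\ge\frac\eta8+\eta_i-\eta_{i-1}-\frac{24}{(i+1)^2}.
\]
In the basic version $\Gamma'=q=0$, and we take $\Phi_i=\eta_i$ and $\omega_i=0$. In the matrix version we add Lemma~\ref{lem:matrix}(i) and take $\Phi_i=\eta_i+25\tr e^{\Theta_i}\le24+125/4<56$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}
\begin{proof}
By \eqref{eq:F} and \eqref{eq:after}, $\|\nabla F_i\|\le1/8+1/8+9/8\le2$.

\medskip\noindent\textbf{Regret Decomposition.}
Let $\rho_t=\ip{h_t}{w_t-u_t}$, so that $\ip{g_t}{x_t-u_t}\le\rho_t$ by Lemma~\ref{lem:key}. For any subinterval $[s',e']$ of a block, summation by parts gives
\[
\sum_{t=s'}^{e'}\rho_t=\ip{b_{e'+1}-b_{s'}}{y-u_{s'}}-\sum_{t=s'}^{e'}\gamma_t+\sum_{t=s'+1}^{e'}\ip{b_{e'+1}-b_t}{u_{t-1}-u_t}.
\]
By \eqref{eq:before} and \eqref{eq:after}, the last sum is at most $\frac{17}8P_{[s',e']}$. The interval $I$ is a disjoint union of completed blocks and at most two fragments of blocks. We bound the first two terms on each piece.

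\begin{itemize}
\item On a fragment, Lemma~\ref{lem:key} telescopes, and the two terms total at most
$\frac{17}8+24\big(\frac12+\frac5{16}\big)+\frac12\big(2+\frac{65}{32}\big)\le24$.
\item On a discarded block, $\ip{b_{e+1}}{y-u_s}\le9/8$, so they total at most $-\tau$ by Lemma~\ref{lem:potential}.
\item On the block of the $i$-th call, Lemma~\ref{lem:potential} bounds them by
\[
\ip{B_i}{y_i-u_{s_i}}-\tau-25\omega_i+\Phi_{i-1}-\Phi_i+49(i+1)^{-2}.
\]
\end{itemize}
The calls in $\CI$ are consecutive, so the terms $\Phi_{i-1}-\Phi_i$ sum to at most $56$. Also $49\sum_{i\ge1}(i+1)^{-2}\le32$. Hence
\begin{equation}\label{eq:master}
\sum_{t\in I}\rho_t\le\sum_{i\in\CI}\ip{B_i}{y_i-u_{s_i}}+136+\frac{17}8P_I-\tau_I-25\sum_{i\in\CI}\omega_i .
\end{equation}

\medskip\noindent\textbf{Restoring the Curvature.}
Let $d_t=f_t(u_t)-f_t(x_t)-\ip{g_t}{u_t-x_t}$, which is nonnegative by convexity. Then $f_t(x_t)-f_t(u_t)\le\rho_t-d_t$. Since $x_{s_i}=y_i$, definition \eqref{eq:F} gives
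\[
F_i(y_i)-F_i(u_{s_i})=\ip{B_i}{y_i-u_{s_i}}-d_{s_i}.
\]
Subtract $\sum_{t\in I}d_t$ from the left side of \eqref{eq:master}, and the smaller sum $\sum_{i\in\CI}d_{s_i}$ from the right side. Finally $\tau_I\ge M_I/1536$ by \eqref{eq:move}. Returning to the original units proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
\begin{proof}
Each $F_i$ lies in $\F$ and has gradients bounded by $2H$. Since $\A$ is deterministic, its guarantee applies to the realized sequence $F_1,\dots,F_n$. Theorem~\ref{thm:compress} with $I=[T]$ and a fixed comparator gives
\begin{equation}\label{eq:static}
\Reg_T\le R(n)+140HD-\frac{HM_T}{4000D}.
\end{equation}
In case (i), Lemma~\ref{lem:count} gives $n\le70V_T/H^2$, and the claim follows.

In case (ii), it gives $n\le60(V_T+L^2M_T)/H^2$. If $L^2M_T\le V_T$, then $R(n)\le R(120V_T/H^2)$. Otherwise $n\le120L^2M_T/H^2$, and
\[
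R(n)-\frac{HM_T}{4000D}\le cHD+cDL\sqrt{120M_T}-\frac{HM_T}{4000D}\le cHD+\frac{120000\,c^2L^2D^3}{H}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
A sequence of $m$ losses with gradients bounded by $G$ has variation at most $4G^2(m-1)$. This gives the lower bound.

For the upper bound, let $m=\lfloor70V/H^2\rfloor$ and $\varepsilon>0$. Take an algorithm $\A$ whose regret after exactly $m$ rounds is at most $\Val(m;2H)+\varepsilon$, and let it play arbitrarily afterwards.

The same bound holds after any $m'\le m$ rounds. To see this, let $u$ be the best comparator at time $m'$, and take $f\in\F$ with gradients bounded by $G$. Fill the remaining rounds with $f-\ip{\nabla f(u)}{\cdot}$. This loss lies in $\F$, has gradients bounded by $2G\le 2H$, and is minimized at $u$. So the regret against $u$ does not decrease.

If $V_T\le V$, the wrapper makes at most $m$ calls by Lemma~\ref{lem:count}. Apply Theorem~\ref{thm:compress} and let $\varepsilon\to0$.
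\end{proof}

\section{Proofs for Section~\ref{sec:exp}}\label{app:exp}
The first two proofs use normalized units.

\subsection{Proof of Lemma~\ref{lem:matrix}}
\begin{proof}
By the definition of $\omega_i$,
\[
\tr e^{\Theta_i'-\omega_iI_{d+1}}=\min\{1,\tr e^{\Theta_i'}\}=\tr e^{\Theta_i'}-(e^{\omega_i}-1).
\]
In particular $\Theta_i'-\omega_iI_{d+1}\preceq0$, so $-\ell_iI_{d+1}\preceq\Theta_i\preceq0$. Raising the eigenvalues adds at most $(d+1)e^{-\ell_i}=(i+1)^{-2}$ to the trace of the exponential. Thus $\tr e^{\Theta_i}\le5/4$ for $i\ge1$, and
\begin{equation}\label{eq:trace}
\tr e^{\Theta_i}\le\tr e^{\Theta_i'}-\omega_i+(i+1)^{-2}.
\end{equation}
Also $\tr e^{\Theta_0}=1$. Since $\|J\|^2=1+\|y\|^2\le2$, we have $0\preceq U\preceq2I_d$.

\medskip\noindent\textbf{Part (i).}
By \eqref{eq:after}, the positive semidefinite matrices $Z_i$ and $Q_i$ have norm at most $3$. So $\Delta_i=(Z_i-4Q_i)/100$ has norm at most $1$, and $e^{\Delta_i}\preceq I_{d+1}+\Delta_i+\Delta_i^2$. Because $(Z_i+4Q_i)^2\succeq0$,
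\[
(Z_i-4Q_i)^2\preceq2Z_i^2+32Q_i^2\preceq6Z_i+96Q_i .
\]
Hence $\Delta_i+\Delta_i^2\preceq(2Z_i-3Q_i)/100$. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X$ and $Y$. With \eqref{eq:U} it gives
\[
\tr e^{\Theta_i'}-\tr e^{\Theta_{i-1}}\le\frac{\tr\big(e^{\Theta_{i-1}}(2Z_i-3Q_i)\big)}{100}=\frac{2\|B_i\|_U^2-3q}{100}.
\]
Multiply by $25$, add $q/4$ to both sides, and use \eqref{eq:trace}.

\medskip\noindent\textbf{Part (ii).}
Let $\CI=\{a,\dots,a'\}$ be nonempty, and put $z_i=(-u_{s_i},1)\in\R^{d+1}$. Then $\|z_i\|^2\le2$, and $J^\top z_i=y_i-u_{s_i}$ in the block of call $i$. Therefore
\[
100\,z_i^\top\Delta_iz_i=\ip{B_i}{y_i-u_{s_i}}^2-4\sum_t\ip{h_t}{y_i-u_{s_i}}^2 .
\]
By \eqref{eq:Theta}, $\Delta_i\preceq\Theta_i-\Theta_{i-1}+\omega_iI_{d+1}$. Summing by parts,
\[
\sum_{i=a}^{a'}z_i^\top\Delta_iz_i\le2\sum_{i=a}^{a'}\omega_i+z_{a'}^\top\Theta_{a'}z_{a'}-z_a^\top\Theta_{a-1}z_a+\sum_{i=a}^{a'-1}(z_i-z_{i+1})^\top\Theta_i(z_i+z_{i+1}).
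\]
The second term on the right is nonpositive. The third is at most $2\ell_{a-1}\le2\ell_{n_0}$. The last sum is at most $2\sqrt2\,\ell_n\sum_i\|u_{s_i}-u_{s_{i+1}}\|\le3\ell_nP_I$. Multiplying by $100$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
In normalized units $\alpha\le1/1000$. Let $r_t=\ip{g_t}{x_t-u_t}$, and recall that $r_t\le\rho_t$. On fragments and discarded blocks we use $\varphi_\alpha(r_t)\le\rho_t$.

\medskip\noindent\textbf{Blocks That Trigger a Call.}
Let $[s,e]$ be such a block. By \eqref{eq:before}, $\|b_t+2m_t\|\le5/4$ and $\|w_t-y\|\le32$, so $\rho_t\le33/8$. The function $\varphi_\alpha$ is nondecreasing on $(-\infty,1000]$, and hence $\varphi_\alpha(r_t)\le\varphi_\alpha(\rho_t)$. A similar step is used by \citet{mhammedi19}.

Write $\rho_t=a_t+\epsilon_t$, where
\[
a_t=\ip{h_t}{y-u_s},\qquad\epsilon_t=-\eta\ip{h_t}{b_t+2m_t}-\ip{h_t}{Ub_t}+\ip{h_t}{u_s-u_t}.
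\]
Since $\rho_t^2\ge a_t^2/2-\epsilon_t^2$,
\[
\varphi_\alpha(r_t)\le\rho_t-\frac\alpha4a_t^2+\frac\alpha2\epsilon_t^2 .
\]
We have $\ip{h_t}{Ub_t}^2\le\|h_t\|_U^2\|b_t\|_U^2\le2\|h_t\|_U^2$ and $\|u_s-u_t\|^2\le\|u_s-u_t\|\le P_{[s,e]}$. With \eqref{eq:after} and $\eta\le24$,
\[
\sum_{t=s}^e\epsilon_t^2\le3\Big(\frac{25}{16}\cdot\frac{65}{64}\,\eta^2+2q+\frac{65}{64}P_{[s,e]}\Big)\le115\eta+6q+4P_{[s,e]}\le920\,\tau+4P_{[s,e]}.
\]

\medskip\noindent\textbf{Summation.}
Adding all pieces of $I$ and using $460\alpha\le1/2$, we obtain
\[
\sum_{t\in I}\varphi_\alpha(r_t)\le\sum_{t\in I}\rho_t-\frac\alpha4\sum_{i\in\CI}\sum_ta_t^2+\frac{\tau_I}2+2\alpha P_I .
\]
Lemma~\ref{lem:matrix}(ii), multiplied by $\alpha/16$, gives
\[
-\frac\alpha4\sum_{i\in\CI}\sum_ta_t^2\le-\frac\alpha{16}\sum_{i\in\CI}\ip{B_i}{y_i-u_{s_i}}^2+13\alpha\sum_{i\in\CI}\omega_i+20\alpha(\ell_{n_0}+\ell_nP_I).
\]
Now insert \eqref{eq:master}. Its term $-25\sum_i\omega_i$ absorbs $13\alpha\sum_i\omega_i$. Moreover $17/8+2\alpha\le3$, and $\tau_I/2\ge M_I/4000$ by \eqref{eq:move}. This proves \eqref{eq:second}.

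\medskip\noindent\textbf{Transfer.}
For the analysis only, define
\[
\tilde F_i(x)=\ip{B_i}{x-y_i}+\frac\alpha{16}\ip{B_i}{x-y_i}^2 .
\]
Then $\nabla\tilde F_i(y_i)=B_i$, so a one-gradient algorithm behaves identically on $(F_i)$ and on $(\tilde F_i)$. On $\X$ we have $\nabla\tilde F_i(x)=\theta B_i$ for a scalar $\theta$ with $|\theta-1|\le\alpha$. Thus the gradients are bounded by $2$, and the constant Hessian satisfies
\[
\frac\alpha8B_iB_i^\top\succeq\frac\alpha{16}\nabla\tilde F_i(x)\nabla\tilde F_i(x)^\top\qquad\text{for all }x\in\X .
\]
So $\tilde F_i$ is $(\alpha/16)$-exp-concave under both definitions. It follows that
\[
\sum_{i=1}^n\varphi_{\alpha/8}\big(\ip{B_i}{y_i-u}\big)=\sum_{i=1}^n\big(\tilde F_i(y_i)-\tilde F_i(u)\big)\le R(n).
\]
Take $I=[T]$ and the best fixed comparator in \eqref{eq:second}. Its left side is at least $\Reg_T$, and $20\alpha\ell_0\le\ln(d+1)$. In the original units we obtain \eqref{eq:static} with an additional $HD\ln(d+1)$. The rest of the proof of Theorem~\ref{thm:transfer} applies unchanged.
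\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}
\begin{proof}
Run the base algorithm with $K=2H=16G$. For $n\le1$ its regret is at most $KD$, so the quoted bounds hold for all $n$ after replacing $\log n$ by $\log(2+n)$ and enlarging $C$. For each class, let $R$ be the minimum of the bound for that class and $4HD\sqrt{1+n}$. Apply Theorem~\ref{thm:transfer}(ii) with $c=4$ to the convex and strongly convex classes. For the exp-concave class, apply Theorem~\ref{thm:exp} with parameter $\min\{\alpha,1/(1000HD)\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}
\begin{proof}
\textbf{Upper Bound.}
Fix a scale $K$ and a horizon $m$. Run projected gradient descent with step sizes $1/(\theta A_t)$, where $A_t=1+\sum_{j\le t}g_j^2$; this is the online Newton step in one dimension. Let $r_t=g_t(x_t-u)$. Then
\[
r_t\le\frac{\theta A_t}2\big((x_t-u)^2-(x_{t+1}-u)^2\big)+\frac{g_t^2}{2\theta A_t}.
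\]
Summing over $n\le m$ rounds and using the definition of the class, the regret is at most
\[
2\theta+\frac{\ln(1+K^2m)}{2\theta}+\sum_{t=1}^n\Big(\frac\theta2r_t^2-\beta|r_t|^p\Big).
\]
Each summand is $O(\theta^{p/(p-2)})$. Choose $\theta=m^{-(p-2)/(2p-2)}$, and restart with $m=1,2,4,\dots$ to obtain the stated bound for all $n$.

\medskip\noindent\textbf{Lower Bound.}
Let $\varepsilon=\sqrt{V/(4T)}$, $\kappa=(4\varepsilon)^p$ and $f_t(x)=\varepsilon\zeta_tx+\kappa x^2$, where the $\zeta_t$ are independent uniform signs. For large $T$ we have $2\kappa\le\varepsilon\le1/2$. Then $f_t$ is $1$-smooth and $|f_t'|\le2\varepsilon\le1$. Since $|x-u|\le2$,
\[
|f_t'(x)(x-u)|^p\le(2\varepsilon)^p\,2^{p-2}(x-u)^2\le\kappa(x-u)^2,
\]
so $f_t\in\mathcal E_{p,\beta}$. Also $V_T\le4\varepsilon^2T=V$.

The expected loss of any learner is nonnegative. The better endpoint has loss $\kappa T-\varepsilon|\sum_t\zeta_t|$. By Khintchine's inequality, the expected regret is at least
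\[
\varepsilon\sqrt{T/2}-\kappa T=\sqrt{V/8}-\kappa T .
\]
As $p>2$, $\kappa T\to0$ when $T\to\infty$. So some sequence forces regret at least $\sqrt V/3$.
\end{proof}

\section{Proofs for Appendix~\ref{app:applications}}\label{app:appproofs}

\subsection{Proof of Corollary~\ref{cor:sea}}
\begin{proof}
For $t\ge2$, let
\[
\xi_t=\big(g_t-\nabla\bar f_t(x_t)\big)+\big(\nabla\bar f_t(x_t)-\nabla\bar f_{t-1}(x_t)\big)-\big(g_{t-1}-\nabla\bar f_{t-1}(x_{t-1})\big).
\]
Then $g_t-g_{t-1}=\xi_t+\nabla\bar f_{t-1}(x_t)-\nabla\bar f_{t-1}(x_{t-1})$, so $\|g_t-g_{t-1}\|^2\le2\|\xi_t\|^2+2L^2\|x_t-x_{t-1}\|^2$. Using this in place of \eqref{eq:split} in the proof of Lemma~\ref{lem:count} gives $n\le70\sum_t\|\xi_t\|^2/H^2$ on every sample path. Moreover $\E\sum_t\|\xi_t\|^2\le6\sigma^2+3\Sigma^2$.

Inequality \eqref{eq:static} and its exp-concave counterpart hold on every path and do not use smoothness. Take expectations and apply Jensen's inequality to $R$.
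\end{proof}

\subsection{Proof of Corollary~\ref{cor:games}}
\begin{proof}
Use normalized units, and let $S=\sum_{t=2}^T\|x_t-x_{t-1}\|^2$. A step between two blocks contributes at most $1$ to $S$. Every discarded block has $\tau\ge3$, so there are at most $n+\tau_T/3$ such steps. Together with \eqref{eq:move}, this gives $S\le2000\,\tau_T+n+2500$.

For any base algorithm, $\ip{B_i}{y_i-u}\le9/8$. By \eqref{eq:master} and $n\le30\bar V_T$,
\[
\sum_{t=1}^T\ip{g_t}{x_t-u}\le\frac98n+136-\frac{S-n-2500}{2000}\le140+34\bar V_T-\frac S{2000}.
\]
In the game, the two players' values of $\bar V_T$ sum to at most $L^2$ times the sum of their values of $S$. Since $34L^2\le34/400^2<1/2000$, adding the two inequalities gives the bound $280$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:more}}
\begin{proof}
In all three cases, Lemma~\ref{lem:count} gives $n\le70V_T/H^2$.

(a) The class is tilt-closed. Let $\A$ be projected gradient descent with step sizes $i^{-a}$, where $a=p/(2p-2)$. Since $i^a-(i-1)^a\le i^{a-1}$, the standard analysis bounds its regret at scale $2H$ by
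\[
\sum_{i=1}^n\Big(2H^2i^{-a}+\tfrac12i^{a-1}\|y_i-u\|^2-\mu\|y_i-u\|^p\Big).
\]
The last two terms total $O(i^{(a-1)p/(p-2)})=O(i^{-a})$. So $R(n)=O(n^{1-a})$, and Theorem~\ref{thm:transfer}(i) applies.

(b) Use the matrix version around UMA. The set $\CI$ is an interval of the rounds of UMA. Its length is $O(V_I+\Lambda)$ by Lemma~\ref{lem:count}, and $\log(2+n)=O(\Lambda)$. For convex and strongly convex losses, apply Theorem~\ref{thm:compress} with a fixed comparator. For exp-concave losses, apply \eqref{eq:second} with the losses $\tilde F_i$, noting that $\ell_n=O(\log(d+1)+\Lambda)$.

(c) Use the basic version around the algorithm of \citet{baby22}. The subsequence $(u_{s_i})$ has path length at most $P_T$, so the claim follows from Theorem~\ref{thm:compress} with $I=[T]$.
\end{proof}

\end{document}
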